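\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\hatV}{\hat{V}}
\newcommand{\hatD}{\hat{\Delta}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Selective Uncertainty Propagation from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the confidence interval of \citet{krishnamurthy2025} for the effect of changing the policy at one step of a finite-horizon offline reinforcement learning (RL) problem. We prove its validity with one algebraic identity and one application of Hoeffding's inequality. The identity writes the estimation error as four terms, one for each term of the confidence radius. The auxiliary estimator, auxiliary radius, lemma and second concentration step of the original proof are not needed. Under the original hypotheses, the argument lowers the constant in the sampling term from $6$ to $4$. It also gives a computable radius that stays valid when the value estimates are fitted on the evaluation data.
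\end{abstract}

\section{Introduction}\label{sec:intro}

We study confidence intervals (CIs) in offline RL whose width depends on how strongly actions influence the next state. If they have no influence, each step is a contextual bandit (CB) problem, and uncertainty about future values should not matter. The main theorem of \citet[Theorem 4.1]{krishnamurthy2025} makes this quantitative. It gives a CI for the effect of leaving the behavioral policy at step $h$, in which uncertainty about the next-step value is weighted by the estimated shift of the next-state distribution. Our goal is a simpler proof of that theorem.

The original proof has four stages. A lemma bounds the error of an auxiliary population estimator by an auxiliary population radius. Hoeffding's inequality compares that estimator with the actual one. A second use of Hoeffding's inequality compares the two radii. Finally, the three bounds are chained together.

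We observe that the radius never has to be estimated. The future part of the effect is bilinear in a value function and an average shift, so its error can be expanded in either order. One order pairs the value error with the population average of the estimated shift, and the other pairs it with the sample average. If we choose the order that matches the radius, the propagated uncertainty is bounded deterministically. All that remains is one centered sample mean. The full argument is the Bellman computation \eqref{eq:estimand-shift} together with the half-page proof in Appendix~\ref{app:proof}.

\medskip
\noindent\textbf{Related Work:} The estimand, shift model, inputs and estimator below are due to \citet{krishnamurthy2025}, as is \eqref{eq:estimand-shift}, which we rederive. Theirs is the only earlier proof of the theorem that we know. The estimand is one summand of the performance difference identity \citep{kakade2002}, and CIs for it are motivated by pessimistic policy learning \citep{jin2021}.

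Neither order of expansion is a new device. The first yields the same terms as the triangle inequalities of \citet{krishnamurthy2025}; there, our simplification is to reach these terms at once and to drop the comparison of radii. The second applies concentration to the true value function in place of its estimate. We take this idea from \citet{azar2017}. Controlling the remainder by the gap between optimistic and pessimistic values appears in \citet{dann2019} and \citet{zanette2019}. Our contribution is to use these ideas to reduce the present theorem to one identity.

\section{Preliminaries}\label{sec:prelim}

\textbf{Setting:} An episodic Markov decision process has states $\calX$, actions $\calA$ and horizon $H$. At step $h$, the mean reward is $R^{(h)}(x,a)\in[0,1]$, and the next state has density $P^{(h)}(\cdot|x,a)$ with respect to a fixed $\sigma$-finite measure. All functions are measurable, and we write $\ip{f}{m}=\int_{x'}f(x')m(x')$ and $\|m\|_1=\int_{x'}|m(x')|$. A policy is a sequence of action kernels $\pi=(\pi^{(h)})_{h=1}^H$. Putting $\pi$ in place of an action means averaging over $a\sim\pi^{(h)}(\cdot|x)$. Value functions are given by $V_\pi^{(H+1)}\equiv0$ and
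\begin{equation}\label{eq:bellman}
V_\pi^{(h)}(x)=R^{(h)}(x,\pi)+\ip{V_\pi^{(h+1)}}{P^{(h)}(\cdot|x,\pi)}.
\end{equation}
The evaluation policy $\pi$ and the step $h$ are fixed throughout, so we suppress them where possible. We write $V=V_\pi^{(h+1)}$, and let $M=V_{\max}^{(h+1)}$ be a known bound on values at step $h+1$. Thus $0\le V\le M$.

\medskip
\noindent\textbf{Data Collection Process:} The dataset $S$ contains $T$ independent trajectories of a behavioral policy $\pi_b$. We use only their states at step $h$, denoted $x_1,\dots,x_T$. These are independent copies of the step-$h$ state $X$ under $\pi_b$. The symbol $\E_X$ averages over $X$ with all estimates held fixed.

\subsection{Estimand of Interest}

Let $\tilde\pi_k$ act as $\pi_b$ before step $k$ and as $\pi$ from step $k$ on. The target is
\begin{equation}\label{eq:estimand}
\alpha=\E_X\big[V^{(h)}_{\tilde\pi_h}(X)-V^{(h)}_{\tilde\pi_{h+1}}(X)\big],
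\end{equation}
the gain from switching to $\pi$ at step $h$ instead of one step later. The corresponding gain in immediate reward is $\theta=\E_X[R^{(h)}(X,\pi)-R^{(h)}(X,\pi_b)]$.

\section{Shift Model}\label{sec:shift}

The shift caused by action $a$ at state $x$ is $\Delta(\cdot|x,a)=P^{(h)}(\cdot|x,a)-P^{(h)}(\cdot|x,\pi_b)$. We abbreviate $\Delta_x=\Delta(\cdot|x,\pi)$ and let $\mu_*=\E_X[\Delta_X]$ be the true average shift. Then
\begin{equation}\label{eq:estimand-shift}
\alpha\stackrel{(i)}{=}\theta+\E_X\ip{V}{\Delta_X}\stackrel{(ii)}{=}\theta+\ip{V}{\mu_*}.
\end{equation}
Here (i) applies \eqref{eq:bellman} to the two policies in \eqref{eq:estimand}, both of which have value $V$ at step $h+1$, and (ii) is Fubini's theorem.

\section{Theory: Selective Propagation}\label{sec:theory}

We first recall the hypotheses of \citet{krishnamurthy2025}, and then state the bound that our proof gives.

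\subsection{Inputs}

\noindent\textbf{Input 1 (CB estimates):} An estimate $\hat\theta$ of $\theta$ and a radius $\kappa_\theta$.

\smallskip
\noindent\textbf{Input 2 (RL estimates):} Pessimistic, standard and optimistic estimates of $V$, with $0\le\hatV_p\le\hatV\le\hatV_o\le M$ at every state. Their gap is $\Gamma=\hatV_o-\hatV_p$.

\smallskip
\noindent\textbf{Input 3 (Shift estimates):} An estimate $\hatD$ of $\Delta$ with $\|\hatD(\cdot|x,a)\|_1\le2$ for all $(x,a)$, and a radius $\kappa_\Delta$. We write $\hatD_x=\hatD(\cdot|x,\pi)$. Averaging over actions gives $\|\hatD_x\|_1\le2$.

\smallskip
The inputs may be random. They are assumed to satisfy the following three guarantees together, with probability at least $1-\delta_{\mathrm{in}}$:
\begin{equation}\label{eq:inputs}
|\hat\theta-\theta|\le\kappa_\theta,\qquad
\hatV_p\le V\le\hatV_o\ \text{ on }\calX,\qquad
\E_X\|\hatD_X-\Delta_X\|_1\le\kappa_\Delta.
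\end{equation}

\subsection{Combining Inputs}

Let $\mu=\E_X[\hatD_X]$ and $\mu_T=\frac1T\sum_{t=1}^T\hatD_{x_t}$ be the population and sample averages of the estimated shift. In this notation, the estimator of \citet{krishnamurthy2025} is
\begin{equation}\label{eq:estimator}
\hat\alpha=\hat\theta+\frac1T\sum_{t=1}^T\ip{\hatV}{\hatD_{x_t}}=\hat\theta+\ip{\hatV}{\mu_T}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Inputs 1--3 satisfy \eqref{eq:inputs} with probability at least $1-\delta_{\mathrm{in}}$, and let $S$ be a holdout set, that is, independent of the inputs. Fix $\delta\in(0,1)$ and one of the two choices $\nu=\mu$ or $\nu=\mu_T$. With probability at least $1-\delta-\delta_{\mathrm{in}}$,
\begin{equation}\label{eq:main}
|\hat\alpha-\alpha|\le\kappa_\theta+M\kappa_\Delta+4M\sqrt{\frac{\ln(2/\delta)}{2T}}+\ip{\Gamma}{|\nu|}.
\end{equation}
For $\nu=\mu_T$, it is enough that $S$ be independent of $\hatD$.
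\end{theorem}

\begin{corollary}[{\citealp[Theorem 4.1]{krishnamurthy2025}}]\label{cor:original}
With the same inputs and holdout set, with probability at least $1-\delta-\delta_{\mathrm{in}}$,
\begin{equation}\label{eq:original}
|\hat\alpha-\alpha|\le\kappa_\theta+M\kappa_\Delta+6M\sqrt{\frac{\ln(4/\delta)}{2T}}+\frac1T\sum_{t=1}^T\ip{\Gamma}{|\E[\hatD_{x_t}]|},
\end{equation}
where $\E$ is taken over trajectories of $\pi_b$ with the inputs held fixed.
\end{corollary}

The last term of \eqref{eq:original} can be read in two ways. As printed, the expectation integrates out $x_t$. In the discussion after the original theorem, $x_t$ is held fixed and the summand is $\ip{\Gamma}{|\hatD_{x_t}|}$, which can be computed from data. We prove the corollary under both readings. They correspond to the two choices of $\nu$.

The choice $\nu=\mu_T$ gives a little more than the second reading. The shifts are averaged before the absolute value is taken, so shifts in opposite directions cancel. Moreover, Inputs 1 and 2 may be fitted on $S$ itself, provided \eqref{eq:inputs} still holds with the stated probability.

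The constant $4$ comes from the range $[-2M,2M]$ of $\ip{f}{\hatD_x}$ for $0\le f\le M$. The original proof uses the range $[-M,M]$ at this point. That range is valid if $\hatD_x$ integrates to zero, since then $\ip{f}{\hatD_x}=\ip{f-M/2}{\hatD_x}$, but Input 3 does not require this. We do not assume it. When it does hold, our proof gives the constant $2$.

\section{Example}\label{sec:example}

A two-step environment shows that each of the four bounds in our proof has a role. Take $H=2$, $h=1$ and $M=1$. The initial state $X$ has an arbitrary law on $[0,1]$ with mean $p$, and the first step pays nothing. The second step pays $1$ at a state $s_1$ and $0$ elsewhere. The behavioral policy plays an action that leads to a state $s_0$. The policy $\pi$ plays another action, which leads from $x$ to $s_1$ with probability $x$ and to $s_0$ otherwise. Let $e_0,e_1$ be the indicators of $s_0,s_1$, and use counting measure on these two states. Then $V=e_1$, $\Delta_x=x(e_1-e_0)$, $\theta=0$ and $\alpha=p$.

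For $\kappa_\theta\ge0$ and $c,\gamma\in[0,1]$, the following inputs satisfy \eqref{eq:inputs}:
\[
\hat\theta=-\kappa_\theta,\quad \hatV_p=\hatV=(1-\gamma)e_1,\quad \hatV_o=e_1,\quad \hatD_x=\Delta_x-cxe_1,\quad \kappa_\Delta=cp.
\]
Writing $\bar x=\frac1T\sum_t x_t$, we have $\hat\alpha=-\kappa_\theta+(1-\gamma)(1-c)\bar x$ and $\ip{\Gamma}{|\mu|}=\gamma(1-c)p$. Hence
\[
\alpha-\hat\alpha=\kappa_\theta+M\kappa_\Delta+(1-\gamma)(1-c)(p-\bar x)+\ip{\Gamma}{|\mu|}.
\]
If $X$ is constant, then $\mu_T=\mu$ and the error equals the sum of the three input terms of \eqref{eq:main} for every $T$. So none of their coefficients can be lowered. If instead $\kappa_\theta=c=\gamma=0$, then \eqref{eq:original} is a sub-Gaussian tail bound for the sample mean of an arbitrary $[0,1]$-valued variable. Any proof must therefore supply one such bound, and ours uses exactly one.

\medskip
\noindent\textbf{Conclusion:} The selective propagation CI follows from bilinearity and the concentration of a single sample mean. A sharper inequality for that mean can be substituted without changing any other step.

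\appendix

\section{Proof for Section~\ref{sec:theory}}\label{app:proof}

We use Hoeffding's inequality \citep[Theorem 2]{hoeffding1963} in the following form. If $Z_1,\dots,Z_T$ are i.i.d.\ and lie in an interval of length $\ell$, then their average is within $\ell\sqrt{\ln(2/\delta)/(2T)}$ of their expectation with probability at least $1-\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $f=\hatV$ for the choice $\nu=\mu$, and $f=V$ for the choice $\nu=\mu_T$. Then
\begin{equation}\label{eq:identity}
\hat\alpha-\alpha=
\underbrace{\hat\theta-\theta}_{(i)}
+\underbrace{\ip{V}{\mu-\mu_*}}_{(ii)}
+\underbrace{\ip{f}{\mu_T-\mu}}_{(iii)}
+\underbrace{\ip{\hatV-V}{\nu}}_{(iv)}.
\end{equation}
Indeed, for either choice (iii) and (iv) add up to $\ip{\hatV}{\mu_T}-\ip{V}{\mu}$, so the right side is \eqref{eq:estimator} minus \eqref{eq:estimand-shift}.

On the event \eqref{eq:inputs}, three of the terms are bounded in absolute value at once. Term (i) is at most $\kappa_\theta$. Term (ii) is at most $M\,\E_X\|\hatD_X-\Delta_X\|_1\le M\kappa_\Delta$. Term (iv) is at most $\ip{\Gamma}{|\nu|}$, because $V$ and $\hatV$ both lie between $\hatV_p$ and $\hatV_o$.

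For (iii), condition on the pair $(f,\hatD)$, which is independent of $S$. The variables $Z_t=\ip{f}{\hatD_{x_t}}$ are then i.i.d.\ in $[-2M,2M]$, with average $\ip{f}{\mu_T}$ and expectation $\ip{f}{\mu}$. By Hoeffding's inequality, (iii) exceeds $4M\sqrt{\ln(2/\delta)/(2T)}$ in absolute value with probability at most $\delta$. A union bound with \eqref{eq:inputs} gives \eqref{eq:main}. For $\nu=\mu_T$ the function $f=V$ is not random, so only the independence of $S$ and $\hatD$ was used.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
The third term of \eqref{eq:original} is at least that of \eqref{eq:main}. As printed, the last term of \eqref{eq:original} equals $\ip{\Gamma}{|\mu|}$, so we take $\nu=\mu$. With $x_t$ held fixed, it equals $\frac1T\sum_t\ip{\Gamma}{|\hatD_{x_t}|}\ge\ip{\Gamma}{|\mu_T|}$, so we take $\nu=\mu_T$.
\end{proof}

\noindent\textbf{Remark:} For the original constant $6$, even Hoeffding's inequality can be replaced by the elementary exponential moment argument of \citet{chernoff1952}. Assume $M>0$, since otherwise (iii) vanishes. Condition as above, and let $Y_t=Z_t/(2M)\in[-1,1]$ have expectation $m$ and average $\bar Y$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have
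\[
\E e^{\lambda(Y_t-m)}\le e^{-\lambda m}(1+\lambda m+\lambda^2)\le e^{\lambda^2}\qquad\text{for }|\lambda|\le1.
\]
Markov's inequality with $\lambda=\pm u/2$ gives $\Pr(|\bar Y-m|>u)\le2e^{-Tu^2/4}$ for $0<u\le2$, and the probability is zero for $u>2$. At $u=3\sqrt{\ln(4/\delta)/(2T)}$ the bound is $2(\delta/4)^{9/8}\le\delta$, and $2Mu$ is the third term of \eqref{eq:original}.

\end{document}
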